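# A Short Proof of Optimal Bandwidth Selection for the Fuzzy Regression Discontinuity Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Arai and Ichimura that their two plug-in bandwidths for the fuzzy regression discontinuity estimator are asymptotically optimal. The first-order conditions of the plug-in criterion determine the ratio, the rate and the constants of the bandwidths, and no auxiliary minimization problem is needed. The argument extends to every stationary point of the criterion.

*Key words:* bandwidth selection, first-order conditions, fuzzy regression discontinuity design

## 1 Introduction

The fuzzy regression discontinuity (FRD) estimator of Hahn, Todd, and Van der Klaauw (2001) divides the estimated jump in a mean outcome by the estimated jump in the treatment probability. Both jumps are usually estimated by local linear regression (LLR). Imbens and Kalyanaraman (2012) (hereafter IK) choose a common bandwidth for these regressions. Arai and Ichimura (2016) (hereafter AI-f) choose one bandwidth on each side of the cut-off by minimizing a modified mean squared error (MMSE). Their Theorem 1 says that the minimizer is asymptotically equivalent to an infeasible optimal pair, whose order is $n^{-1/5}$ or $n^{-1/7}$ according to the signs of two curvatures.

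AI-f print no proof of that theorem. The closest proof known to me is the one for the sharp design in Arai and Ichimura (2018, Theorem 1) (hereafter AI-s). It first shows that the bandwidths shrink. For each sign pattern, it then introduces the minimizer of an auxiliary criterion, excludes faster and slower rates by comparing criterion values, and compares again to identify the constants.[^1]

This paper keeps the first step and replaces the others by one equation, the first-order condition (4) below. When the curvatures have opposite signs, one term of (4) is negligible. When they have the same sign, a sign comparison in (4) shows that the leading bias cancels. In each case the ratio and the size of the bandwidths can then be read off. The required expansion of the mean squared error (MSE) is also proved in full, so no result of AI-f or AI-s is used.

[^1]: This summary of the proof in AI-s is from memory. Nothing below depends on it. Statements of AI-f refer to the arXiv version.

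## 2 Bandwidth Selection for the FRD Estimator

Let $(Y_i,D_i,X_i)$, $i=1,\dots,n$, be i.i.d., where $D_i\in\{0,1\}$ and $X_i$ has density $f$. Let $c$ be the cut-off and $\mathbf X=(X_1,\dots,X_n)$. The index $j\in\{+,-\}$ labels the two sides of $c$, and stands for $\pm1$ when used as a factor.

For a variable $Z$, let $\tau_Z$ be the right limit minus the left limit of $E(Z\mid X=x)$ at $c$. Let $\hat\tau_Z$ be the corresponding difference of one-sided LLR estimates, with kernel $K$ and bandwidths $h=(h_+,h_-)$. The design has $\tau_D\ne0$. The parameter is $\tau=\tau_Y/\tau_D$ and its estimator is $\hat\tau=\hat\tau_Y/\hat\tau_D$.

Put $W=Y-\tau D$. This device goes back to Anderson and Rubin (1949), and is used for the FRD design by Feir, Lemieux, and Marmer (2016) and Noack and Rothe (2024). By linearity,

$$\tau_W=0,\qquad \hat\tau-\tau=\hat\tau_W/\hat\tau_D .$$

The MSE of the ratio needs a convention, because $\hat\tau_D=0$ whenever all $D_i$ in the two windows coincide; see also Lane (2025) on the nonexistence of moments. AI-f compute the MSE from the linearization of the ratio, following IK and Calonico, Cattaneo, and Titiunik (2014), and AI-s condition on $\mathbf X$. Accordingly, define

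$$MSE_n(h)=E(\hat\tau_W^2\mid\mathbf X)/\tau_D^2. \tag{1}$$

Section C of the Supplemental Material shows that the theorem also holds for the exact conditional MSE of $\hat\tau$, once $\hat\tau$ is set to zero on the event $|\hat\tau_D|<1/n$.

### 2.1 Optimal Bandwidths

Write $\mu_k=\int_0^\infty u^kK(u)\,du$, $\nu_k=\int_0^\infty u^kK^2(u)\,du$ and $\Delta=\mu_0\mu_2-\mu_1^2$. The following conditions are implied by those of AI-f, whose constants presuppose $\Delta\neq0$.

**ASSUMPTION 1.** *$K$ is symmetric, continuous and compactly supported, and $\Delta\ne0$.*

**ASSUMPTION 2.** *$f$ is differentiable at $c$, and $f(c)>0$.*

**ASSUMPTION 3.** *Near $c$, on each side, the conditional means of $Y$ and $D$ are three times differentiable. These means, their first three derivatives, and the conditional variances and covariance of $(Y,D)$ have finite one-sided limits at $c$. The limits of the conditional variance of $D$ are positive.*

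Let $g_j(x)=E(W\mid X=x)$ on side $j$. Let $g_j^{(k)}$ and $\omega_j$ be the limits at $c$, from side $j$, of its $k$th derivative and of $\operatorname{Var}(W\mid X=x)$. Define the kernel constants

$$C_1=\frac{\mu_2^2-\mu_1\mu_3}{2\Delta},\qquad \xi_1=\frac{\mu_2\mu_3-\mu_1\mu_4}{\Delta},\qquad \xi_2=\frac{2C_1(\mu_0\mu_3-\mu_1\mu_2)}{\Delta},$$

$$v=\frac{\mu_2^2\nu_0-2\mu_1\mu_2\nu_1+\mu_1^2\nu_2}{\Delta^2}>0,$$

and the coefficients[^2]

$$\phi_j=C_1g_j^{(2)},\qquad \psi_j=j\left\{(\xi_1-\xi_2)\frac{g_j^{(2)}}{2}\frac{f'(c)}{f(c)}+\xi_1\frac{g_j^{(3)}}6\right\},\qquad w_j=\frac{v\,\omega_j}{f(c)}.$$

The two bias terms and the variance term are

$$P(h)=\phi_+h_+^2-\phi_-h_-^2,\qquad Q(h)=\psi_+h_+^3-\psi_-h_-^3,\qquad V(h)=\frac{w_+}{nh_+}+\frac{w_-}{nh_-}.$$

[^2]: AI-f print the factor $-j$ in place of $j$. This replaces $Q$ by $-Q$, which affects neither Definition 1 nor Theorem 1.

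**LEMMA 1.** *Under Assumptions 1–3, for nonrandom bandwidths with $h_j\to0$ and $nh_j^3\to\infty$,*

$$E(\hat\tau_W\mid\mathbf X)=P(h)+Q(h)+o_p(\|h\|^3),\qquad \operatorname{Var}(\hat\tau_W\mid\mathbf X)=V(h)+o_p\!\left(\frac1{nh_+}+\frac1{nh_-}\right).$$

This expansion is due to AI-s and AI-f, who build on Fan, Gijbels, Hu, and Huang (1996). It is derived below from the explicit LLR weights of Fan (1992). The asymptotically first-order optimal (AFO) bandwidths of AI-f are as follows.

**DEFINITION 1.** The AFO pair $h^\dagger\in(0,\infty)^2$ is defined in two cases.

*Case 1: $\phi_+\phi_-<0$ and $w_+,w_->0$.* The pair minimizes $\tau_D^{-2}(P^2+V)$. It is given by $h_-^\dagger=\lambda h_+^\dagger$ and

$$\lambda^3=-\frac{\phi_+w_-}{\phi_-w_+},\qquad n(h_+^\dagger)^5=\frac{w_+}{4\phi_+(\phi_+-\lambda^2\phi_-)}. \tag{2}$$

*Case 2: $\phi_+\phi_->0$, $w_++w_->0$ and $\kappa:=\psi_+-(\phi_+/\phi_-)^{3/2}\psi_-\ne0$.* The pair minimizes $\tau_D^{-2}(Q^2+V)$ subject to $P=0$. It is given by $h_-^\dagger=\lambda h_+^\dagger$ and

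$$\lambda^2=\frac{\phi_+}{\phi_-},\qquad n(h_+^\dagger)^7=\frac{w_++w_-/\lambda}{6\kappa^2}. \tag{3}$$

The conditions on $w_\pm$ are implicit in AI-f. They are exactly the conditions under which the minima exist (Section A).

### 2.2 Feasible Bandwidths

Given pilot estimates $\hat\phi_j$, $\hat\psi_j$, $\hat\omega_j$ and $\hat f(c)$, put $\hat w_j=v\hat\omega_j/\hat f(c)$. Let $\hat P,\hat Q,\hat V$ be $P,Q,V$ with estimated coefficients. The criterion of AI-f is

$$MMSE_n^p(h)=\hat P(h)^2+\hat Q(h)^2+\hat V(h).$$

**THEOREM 1** (Arai and Ichimura). *Let Assumptions 1–3 and either case of Definition 1 hold, and let the pilot estimates be consistent. If $\hat h$ minimizes $MMSE_n^p$ over $(0,\infty)^2$ with probability approaching one, then*

$$\frac{\hat h_+}{h_+^\dagger}\xrightarrow{p}1,\qquad \frac{\hat h_-}{h_-^\dagger}\xrightarrow{p}1,\qquad \frac{\tau_D^{-2}\,MMSE_n^p(\hat h)}{MSE_n(h^\dagger)}\xrightarrow{p}1 .$$

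The factor $\tau_D^{-2}$ corrects a slip of normalization. AI-f include it in their MSE expansion but omit it from their criterion, so the ratio as they print it tends to $\tau_D^2$. Dividing the criterion by a consistent estimate of $\tau_D^2$ leaves $\hat h$ unchanged and gives the limit one.

The proof rests on the condition $\partial MMSE_n^p/\partial h_j=0$. After division by $j\hat\phi_jh_j$, it reads

$$4\hat P(h)+6\hat Q(h)\,\frac{\hat\psi_j}{\hat\phi_j}\,h_j=\frac{j\,\hat w_j}{n\hat\phi_jh_j^3},\qquad j=+,-. \tag{4}$$

The first term is common to both equations, and the second is $O(\|h\|^4)$. Global minimality plays so small a role that it can be dropped. This is useful because the criterion need not be convex.

**COROLLARY 1.** *If $\omega_+,\omega_->0$, Theorem 1 remains true when $\hat h$ is only a stationary point of $MMSE_n^p$.*

# Supplemental Material

Section A verifies the formulas in Definition 1, and Section B contains the proofs. Section C treats the ratio without linearization and is not needed for Theorem 1. Throughout, $a_n\sim b_n$ means $a_n/b_n\to1$.

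## A The AFO Bandwidths

If $\phi_+\phi_-<0$, then $|P|=|\phi_+|h_+^2+|\phi_-|h_-^2$. When some $w_j=0$, the function $P^2+V$ is strictly increasing in $h_j$ and has no minimizer. Otherwise it diverges at the axes and at infinity, so it has a minimizer. The first-order conditions

$$4P=\frac{w_+}{n\phi_+h_+^3}=-\frac{w_-}{n\phi_-h_-^3}$$

have the unique solution (2).

If $\phi_+\phi_->0$, the constraint $P=0$ means $h_-=\lambda h_+$ with $\lambda^2=\phi_+/\phi_-$. On this ray,

$$Q^2+V=\kappa^2h_+^6+\frac{w_++w_-/\lambda}{nh_+}.$$

For $\kappa\neq0$ this has a minimizer exactly when $w_++w_->0$, and the minimizer is (3).

## B Proofs

**Proof of Lemma 1.** Fix a side $j$, and put

$$u_i=\frac{j(X_i-c)}{h_j},\qquad K_i=\frac{K(u_i)1\{u_i>0\}}{nh_jf(c)},\qquad S_k=\sum_iK_iu_i^k,\qquad \varepsilon=jh_j\frac{f'(c)}{f(c)}.$$

The mean of $S_k$ is $\int_0^\infty u^kK(u)f(c+jh_ju)\,du/f(c)$, and its variance is $O(1/(nh_j))=o(h_j^2)$. Hence

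$$S_k=\mu_k+\varepsilon\mu_{k+1}+o_p(h_j).$$

In particular, $S_0S_2-S_1^2\ne0$ with probability approaching one. The LLR estimate on side $j$ is then $\sum_i\ell_{ij}W_i$, where

$$\ell_{ij}=\frac{K_i(S_2-S_1u_i)}{S_0S_2-S_1^2},\qquad\text{so that}\qquad \sum_i\ell_{ij}u_i^k=\frac{S_2S_k-S_1S_{k+1}}{S_0S_2-S_1^2}.$$

The last quotient is $1$ for $k=0$, is $0$ for $k=1$, and is $\xi_1+o_p(1)$ for $k=3$. For $k=2$ it is

$$\frac{\Delta(2C_1+\varepsilon\xi_1)+o_p(h_j)}{\Delta+\varepsilon(\mu_0\mu_3-\mu_1\mu_2)+o_p(h_j)}=2C_1+\varepsilon(\xi_1-\xi_2)+o_p(h_j).$$

The $u_i$ with $K_i\ne0$ are bounded and $E\sum_i|K_i|=O(1)$, so $\sum_i|\ell_{ij}|=O_p(1)$. Uniformly over these $i$, Taylor's theorem gives $g_j(X_i)=\sum_{k=0}^3g_j^{(k)}(jh_ju_i)^k/k!+o(h_j^3)$. Therefore

$$\sum_i\ell_{ij}\,g_j(X_i)=g_j^{(0)}+\phi_jh_j^2+\psi_jh_j^3+o_p(h_j^3). \tag{5}$$

The calculation for $S_k$, with $K^2$ in place of $K$, gives $nh_jf(c)\sum_iK_i^2u_i^k\xrightarrow{p}\nu_k$. Thus $nh_jf(c)\sum_i\ell_{ij}^2\xrightarrow{p}v$, and

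$$\sum_i\ell_{ij}^2\operatorname{Var}(W_i\mid X_i)=\frac{w_j+o_p(1)}{nh_j}. \tag{6}$$

The two sides are independent given $\mathbf X$, and $g_+^{(0)}-g_-^{(0)}=\tau_W=0$. Subtracting the means (5) and adding the variances (6) proves the lemma. ∎

**Proof of Theorem 1.** Every subsequence has a further subsequence along which, almost surely, the pilot estimates converge and $\hat h$ is eventually a minimizer. To find the limits in probability involving $\hat h$ and $MMSE_n^p(\hat h)$, we may therefore treat the pilot estimates as convergent numerical sequences. Write $h$ for $\hat h$, and $\hat P,\hat Q,\hat V$ for the values at $h$. Note that $\hat w_j\ge0$, since otherwise the criterion would be unbounded below.

*Step 1: $h\to0$.* The criterion tends to zero at $(n^{-1/2},n^{-1/2})$, so $\hat P\to0$ and $\hat Q\to0$. Suppose $\|h\|$ stayed away from zero along a subsequence. By homogeneity, a limit point of $h/\|h\|$ would be a nonnegative unit vector at which $P$ and $Q$ both vanish. No such vector $e$ exists. In Case 1, $P(e)\ne0$. In Case 2, $P(e)=0$ forces $e_-=\lambda e_+$, and then $Q(e)=\kappa e_+^3\ne0$.

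*Step 2: $h_j\sim h_j^\dagger$.* In Case 1, $|\hat P|$ is of exact order $\|h\|^2$. The second term of (4) is $O(\|h\|^4)$ and hence negligible, so

$$4\hat P\sim\frac{w_+}{n\phi_+h_+^3}\sim-\frac{w_-}{n\phi_-h_-^3}.$$

The second relation gives $h_-/h_+\to\lambda$, so $\hat P\sim(\phi_+-\lambda^2\phi_-)h_+^2$. The first relation then shows that $nh_+^5$ tends to the value in (2).

In Case 2, one right-hand side of (4) is nonnegative and the other is nonpositive. Thus $-4\hat P$ lies between the two values of the second term, which gives

$$\hat P=O(\|h\|^4). \tag{7}$$

Every limit point of $h/\|h\|$ is therefore a zero of $P$. Hence $h_-/h_+\to\lambda$ and $\hat Q\sim\kappa h_+^3$. Subtract the two equations (4) to eliminate $\hat P$, and multiply by $n\hat\phi_+h_+^3$:

$$6nh_+^4\,\hat Q\left(\hat\psi_+-\frac{\hat\phi_+}{\hat\phi_-}\frac{h_-}{h_+}\hat\psi_-\right)=\hat w_++\frac{\hat\phi_+}{\hat\phi_-}\frac{h_+^3}{h_-^3}\hat w_- .$$

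The factor in parentheses tends to $\kappa$, and the right-hand side tends to $w_++w_-/\lambda$. Thus $nh_+^7$ tends to the value in (3).

*Step 3: the value of the criterion.* Let $b_n$ be the leading bias at $h^\dagger$, as follows.

- In Case 1, $b_n=P(h^\dagger)$, of exact order $n^{-2/5}$. Step 2 gives $\hat P\sim b_n$, while $\hat Q$ and $Q(h^\dagger)$ are $O(n^{-3/5})$.
- In Case 2, $b_n=Q(h^\dagger)$, of exact order $n^{-3/7}$. Step 2 gives $\hat Q\sim b_n$, while $P(h^\dagger)=0$ and $\hat P=O(n^{-4/7})$ by (7).

In both cases $\hat V\sim V(h^\dagger)$, which is of exact order $1/(nh_\pm^\dagger)$. Hence

$$MMSE_n^p(\hat h)\sim b_n^2+V(h^\dagger).$$

Finally, $h^\dagger$ is nonrandom with $h_j^\dagger\to0$ and $n(h_j^\dagger)^3\to\infty$. Lemma 1, (1) and the orders just listed give

$$\tau_D^2\,MSE_n(h^\dagger)=\{b_n^2+V(h^\dagger)\}\{1+o_p(1)\}.$$

Dividing the last two displays completes the proof. ∎

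The minimizer in Theorem 1 exists with probability approaching one when $\omega_+,\omega_->0$. Indeed, with such probability $\hat w_\pm>0$, and $\hat P(\cdot)$ and $\hat Q(\cdot)$ have no common zero among nonnegative unit vectors. The criterion then diverges at the axes and at infinity.

**Proof of Corollary 1.** Minimality was used only to obtain (4), the inequalities $\hat w_j\ge0$, and the limits $\hat P,\hat Q\to0$. The first holds by stationarity, and the second holds eventually because $w_j>0$. For the third, rewrite (4) as

$$\frac{\hat w_j}{nh_j}=j\left(4\hat P\hat\phi_jh_j^2+6\hat Q\hat\psi_jh_j^3\right).$$

Summing over $j$ gives $\hat V=4\hat P^2+6\hat Q^2$. Put $R=(\hat P^2+\hat Q^2)^{1/2}$ and $t=\min(h_+,h_-)$. The summed equation and the equation for the smaller bandwidth give, for constants $C$ and $C'$,

$$R^2\le\frac{C}{nt}\le C'R\,(t^2+t^3).$$

Use $R^2\le C/(nt)$ when $t\ge n^{-1/5}$, and $R\le C'(t^2+t^3)$ otherwise. Either way $R=O(n^{-2/5})$, so $\hat P,\hat Q\to0$. ∎

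## C The MSE of the Ratio

Let $\tilde\tau=\hat\tau$ if $|\hat\tau_D|\ge1/n$, and $\tilde\tau=0$ otherwise. The claim is that, at $h=h^\dagger$,

$$\frac{E\{(\tilde\tau-\tau)^2\mid\mathbf X\}}{MSE_n(h^\dagger)}\xrightarrow{p}1. \tag{8}$$

Put $a_i=\ell_{i+}-\ell_{i-}$, so that $\hat\tau_Z=\sum_ia_iZ_i$. The proof of Lemma 1 gives $\sum_i|a_i|=O_p(1)$ and $\sum_ia_i^2=O_p(n^{-4/5})$. Applied to $D$, the expansion (5) gives $E(\hat\tau_D\mid\mathbf X)\xrightarrow{p}\tau_D$.

Hoeffding (1963, Theorem 2) shows that independent variables $Z_i\in[0,1]$ satisfy, for $s>0$,

$$\Pr\Bigl(\Bigl|\sum_ia_i(Z_i-EZ_i)\Bigr|\ge s\Bigr)\le2\exp\Bigl(-2s^2\Big/\sum_ia_i^2\Bigr).$$

Fix $\eta\in(0,1)$ and let $B=\{|\hat\tau_D/\tau_D-1|>\eta\}$. Applying the inequality given $\mathbf X$ yields $\Pr(B\mid\mathbf X)\le2e^{-\sqrt n}$ with probability approaching one.

Near $c$, the treatment probability is bounded away from zero and one, so $E(W_i^2\mid X_i,D_i)\le C$ there for some constant $C$. Minkowski's inequality gives

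$$E(\hat\tau_W^2\mid\mathbf X,D_1,\dots,D_n)\le C\Bigl(\sum_i|a_i|\Bigr)^2 .$$

The event $B$ is determined by $\mathbf X$ and $D_1,\dots,D_n$, and $(\tilde\tau-\tau)^2\le n^2\hat\tau_W^2+\tau^2$. Hence $B$ contributes $O_p(n^2e^{-\sqrt n})$ to the numerator and to the denominator of (8). This is negligible, because the denominator is of exact order $n^{-4/5}$ or $n^{-6/7}$.

Outside $B$, and for large $n$, $(\tilde\tau-\tau)^2$ lies between $(1+\eta)^{-2}$ and $(1-\eta)^{-2}$ times $\hat\tau_W^2/\tau_D^2$. Since $\eta$ is arbitrary, (8) follows. ∎
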